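# MOTION BEATS THE HEISENBERG TIME: THE SHORTEST STABLE RECORDING OF A ROOM'S SOUND FIELD

Claude

*Autonomous unpublished manuscript*

## Abstract

A moving microphone can replace a dense static array, but the exchange costs time. We determine that cost exactly in the high-frequency limit. Consider all waves of frequency at most $\Lambda$ in a convex room $\Omega\subset\mathbb R^3$, recorded by one point microphone with bounded acceleration and Mach number at most $v\in(0,1)$. The shortest recording that recovers every such wave, with stability independent of $\Lambda$, lasts $\tau_\star(v)\,T_H$. Here $T_H=|\Omega|\Lambda^2/\pi$ is the Heisenberg time, and $\tau_\star(v)<1$ is the first positive zero of
$$1-3(1+v)\tau+2\big((1-v)\tau\big)^{3/2}.$$
At any shorter time $\tau T_H$, this expression is exactly the fraction of the field that the best trajectory leaves unresolved. The room enters only through its volume, and nothing is assumed about its eigenvalue spacings or ray dynamics. The lower bound is a count of Doppler-shifted frequencies that holds for every admissible path. An explicit random path attains it with no logarithmic loss. The results cover free ringing, repeated excitation with uniform damping, and rigid arrays.

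## 1 Introduction

Knowing that motion reveals every mode does not say when a measurement can stop. Anonymous (2026) proves that a moving array identifies a time-invariant field of $K$ room modes and computes its limiting Bayes risk along Brownian motion. That paper leaves optimality over trajectories open. Its model also contains no oscillation in time, so the order of the positions is irrelevant and the speed of sound never appears.

This paper solves the trajectory problem for oscillating fields. A room has on the order of $\Lambda^3$ modes below frequency $\Lambda$, and a microphone collects on the order of $\Lambda$ numbers per unit time. That suggests a recording of length $\Lambda^2$, but the count is neither sufficient nor sharp. Samples along a smooth path are strongly dependent, and a mode can use only the frequencies to which the Doppler effect carries it.

The second restriction turns out to be the only one that matters. Stable recovery is possible exactly when the modes can be distributed over their Doppler intervals without overfilling any band. The contributions are the following.

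- A lower bound on the unresolved fraction, valid for all subsonic trajectories of bounded acceleration, including those that follow a wall or an edge (Theorem 1).
- Trajectories that attain this bound, and that recover every wave stably as soon as the bound vanishes (Theorem 2).
- The exact recording threshold and the exact Bayes-risk floor below it (Corollary 1).
- A covering volume that bounds the time a rigid array needs, with an exact gain of $m$ for arrays of $m$ microphones that tile the room (Proposition 1).

## 2 Related work

**Modal estimation.** The closest work is Anonymous (2026), from which we take the rigid array, its placement domain, the covering condition and the trace criterion. Its Brownian horizon is $\widetilde O(K)$ in wall-clock time. The damped oscillating modes used here follow Han & Kim (2026), who study static microphones. In this model the optimal time has order $K^{2/3}$, and we find its constant.

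**Doppler shifts, as a measuring tool.** The idea that Doppler shifts encode spatial information is due to Ajdler et al. (2007), who bound the speed at which impulse responses on a circle can be recovered. Unnikrishnan & Vetterli (2013) give no-aliasing conditions for sensors in uniform motion in one and two dimensions. Katzberg et al. (2017; 2024) develop reconstruction over a volume. These works do not optimize over the trajectories in a room.

**Sampling thresholds.** Our lower bound follows the dimension count of Landau (1967), which Ortega-Cerdà & Pridhnani (2012) carried to Laplace eigenfunctions. For time-invariant bandlimited fields, Gröchenig et al. (2015) show that path density has no positive threshold unless the stability constants are prescribed. For waves and bounded acceleration a threshold does exist.

**Moving observers in control theory.** Khapalov (1996) studies moving point controls, and Castro (2013) proves exact controllability from a moving point in one dimension. Le Rousseau et al. (2017) treat moving open sets. De Hoop et al. (2026) observe finite spectral windows by switching among translates of a set of positive measure. We know of no earlier result that gives even the order $\Lambda^2$ for a subsonic point sensor in a general convex room, with a constant uniform in $\Lambda$.

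**Smallest eigenvalues.** Matrix Chernoff bounds lose a logarithm (Tropp, 2012). Gaussian comparison can remove it, but even for Wishart matrices it needs fourfold oversampling (Tropp, 2025). Our auxiliary Lemma 1 adapts the barrier method of Batson et al. (2012), as developed for random rank-one sums by Srivastava & Vershynin (2013) and Chafaï & Tikhomirov (2018). Lemma 2 is a continuous version of matrix scaling (Sinkhorn & Knopp, 1967).

## 3 Setup

The room $\Omega\subset\mathbb R^3$ is bounded, open and convex, and the speed of sound is one. Its real orthonormal Neumann eigenfunctions $\varphi_k$ have frequencies $0=\omega_0<\omega_1\le\cdots$. Put $\omega_{-k}=-\omega_k$ and $\varphi_{-k}=\varphi_k$. By Weyl's law, the number of indices with $|\omega_k|\le\Lambda$ is $K\sim|\Omega|\Lambda^3/(3\pi^2)$.

Fix a period $P>0$ and a damping rate $\eta\ge0$. For $c\in\mathbb C^K$ and arbitrary known phases $\vartheta_{jk}$, the field is
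$$u_c(jP+s,x)=e^{-\eta s}\sum_{|\omega_k|\le\Lambda}c_k\,e^{i\vartheta_{jk}}e^{i\omega_ks}\varphi_k(x),\qquad 0\le s<P,\quad j=0,1,\dots\tag{1}$$
The choice $\vartheta_{jk}=0$ repeats the same decaying response every period, as in impulse-response measurement. The choice $\eta=0$, $\vartheta_{jk}=jP\omega_k$ gives a free solution of the wave equation. In both cases real fields correspond to $c_{-k}=\bar c_k$.

The array has distinct offsets $p_1,\dots,p_m$ and placement domain $D=\bigcap_i(\Omega-p_i)$. A trajectory is a path $x:[0,T]\to\overline D$ with Lipschitz velocity. Its Gram matrix $G$ is defined by
$$\langle c,Gc\rangle=\frac1T\sum_{i=1}^m\int_0^T|u_c(t,x(t)+p_i)|^2\,dt .$$
Let $n_G(\lambda)$ count the eigenvalues of $G$ below $\lambda$. Recovery is *stable* if $G\succeq\lambda I$ with $\lambda>0$ independent of $\Lambda$. Under a standard Gaussian prior on $c$ and white noise of intensity $\sigma^2$, the Bayes risk per coefficient is
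$$\mathcal R=K^{-1}\operatorname{tr}(I+\mathsf s\,G)^{-1},\qquad \mathsf s=T/\sigma^2 .$$
When $T\asymp\Lambda^2$, the parameter $\mathsf s$ is comparable to the in-band signal-to-noise ratio.

The array *covers* the room if the sets $D+p_i$ cover almost all of $\Omega$. Its *covering volume* is then
$$V_\star=\inf\Big\{\int\rho\ :\ 0\le\rho\le\mathbf 1_D,\ \ \sum_i\rho(\cdot-p_i)\ge1\text{ a.e. on }\Omega\Big\}.$$
One microphone always covers, with $V_\star=|\Omega|$. All limits are taken as $\Lambda\to\infty$, with the room, the array, $P$ and $\eta$ fixed.

## 4 How long a recording must last

Let $T_H=|\Omega|\Lambda^2/\pi$, which is $2\pi$ times the mean density of modes at frequency $\Lambda$. For $0<v<1$ define
$$\Gamma_v(\tau)=\max_{0\le b\le1}\Big[1-b^3-3\tau\big(1+v-(1-v)b\big)\Big]_+,\qquad \tau_\star(v)=\max_{0\le b\le1}\frac{1-b^3}{3(1+v-(1-v)b)} .$$
The first maximum is attained at $b=\min\{1,\sqrt{(1-v)\tau}\}$. Hence $\Gamma_v(\tau)=0$ for $\tau\ge\tau_\star(v)$, and
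$$\Gamma_v(\tau)=1-3(1+v)\tau+2\big((1-v)\tau\big)^{3/2}>0\qquad\text{for }\tau<\tau_\star(v).$$

**Theorem 1 (Doppler obstruction).** *Fix $0<v<1$ and $\tau>0$, and let $T=\tau T_H/m$. For any trajectories with speed at most $v$ and acceleration $o(\Lambda)$, and every fixed $\lambda>0$,*
$$n_G(\lambda)\ge\big(\Gamma_v(\tau)-o(1)\big)K .$$
*The same holds if the $m$ microphones move independently in $\overline\Omega$.*

**Theorem 2 (Attainment).** *Suppose the array covers the room. Fix $0<v<1$, $\tau>0$ and $\varepsilon_0>0$, and let $T=\tau V_\star\Lambda^2/\pi$. There are $a,\lambda>0$, independent of $\Lambda$, such that for every large $\Lambda$ some trajectory with speed at most $v$ and acceleration at most $a$ has the following properties.*

1. *If $\tau>\tau_\star(v)$, then $G\succeq\lambda I$.*
2. *If $\tau\le\tau_\star(v)$, then $n_G(\lambda)\le(\Gamma_v(\tau)+\varepsilon_0)K$.*
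3. *If $\tau>(1+v)^{-2}$, then also*
$$\operatorname{tr}G^{-1}\le(1+\varepsilon_0)\,e^{2\eta P}\,V_\star K\Big(1-\frac1{(1+v)\sqrt\tau}\Big)^{-2}.$$

**Corollary 1 (Exact threshold and risk floor).** *Suppose $V_\star=|\Omega|/m$, as it is for one microphone, and let $T=\tau T_H/m$. Stable recovery at speed at most $v$ and bounded acceleration is possible for $\tau>\tau_\star(v)$ and impossible for $\tau<\tau_\star(v)$. If $\mathcal R^*$ is the infimum of the risk over trajectories with speed at most $v$ and acceleration at most $\sqrt\Lambda$, then*
$$\lim_{\mathsf s\to\infty}\liminf_{\Lambda\to\infty}\mathcal R^*=\lim_{\mathsf s\to\infty}\limsup_{\Lambda\to\infty}\mathcal R^*=\Gamma_v(\tau).$$

*Proof.* Combine the two theorems with $\frac{n_G(\lambda)}{K(1+\mathsf s\lambda)}\le\mathcal R\le\frac{n_G(\lambda)}K+\frac1{1+\mathsf s\lambda}$, letting $\lambda\to0$ in the lower bound. □

The formula has a direct reading. Modes with frequency in $[b\Lambda,\Lambda]$ form a fraction $1-b^3$ of the field. A microphone hears them only between $(1-v)b\Lambda$ and $(1+v)\Lambda$, and over the recording that band holds $3\tau(1+v-(1-v)b)K$ numbers. Section A makes this count rigorous up to the walls.

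Attainment needs three further ideas (Sections B and C). A filter spreads the modes over their Doppler intervals so that no band is overfull. The path is built from short random straight segments, and after filtering each segment contributes a matrix of norm below one to a sum whose mean is at least the identity. Finally, dispersion prevents any wave from depending on only a few segments, which removes the usual coupon-collector logarithm.

*Remark 1 (Slow motion).* Under repeated excitation a static array has only $O(\Lambda)$ eigenvalues above any fixed level, however long it records. Indeed, on $[0,P]$ each $e^{i\omega_ks}$ is within $e^{-\Lambda}$ of its Taylor polynomial of degree $O(\Lambda)$. Any positive speed instead recovers all $K\asymp\Lambda^3$ directions with one microphone, before time $T_H$. As $v\to0$,
$$\tau_\star(v)=1-2\sqrt{2v}+O(v).$$
Because of the square root, $1$ m/s in air already gives $\tau_\star\approx0.862$. As $v\to1$, the threshold tends to $1/6$.

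## 5 What an array adds

**Proposition 1 (Covering volume).** *A covering array of diameter $h$ satisfies*
$$|\Omega|/m\le V_\star\le|\Omega|/m+2h\,|\partial\Omega| .$$
*The lower bound is attained by an aligned horizontal $n\times n$ grid of spacing $s$ in a box whose horizontal sides are multiples of $ns$.*

*Proof.* Integrating the constraint over $\Omega$ gives the lower bound. For the upper bound, take $\rho(y)=1$ when $y\in D$ and $y+p_1$ is within $2h$ of the wall, and $\rho=1/m$ elsewhere on $D$. A point farther than $h$ from the wall is reached by all $m$ microphones. Almost every other point is reached from a position with $\rho=1$. By convexity, the layer of width $2h$ has volume at most $2h|\partial\Omega|$.

For the box, cut the floor into squares of side $ns$. With offsets $\{0,s,\dots,(n-1)s\}^2$, let $\rho$ be the indicator of the columns above the first $s\times s$ cell of each square. Its $n^2$ translates tile the box. □

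Anonymous (2026, Theorem 2) proves that such a grid covers every convex polygonal prism whose floor has facets of length at least $ns$ in all four axis directions. In these rooms, Theorems 1 and 2 determine the optimal time up to the factor $1+2mh|\partial\Omega|/|\Omega|$.

## 6 Discussion

For one microphone, volume, bandwidth and speed fix the shortest stable recording. Degenerate eigenvalues, whispering galleries and corners do not change it. Above the threshold the total Bayes risk is at most $\sigma^2K/(\lambda T)$ at every noise level. The random path that achieves this succeeds with probability tending to one and is drawn without computing any eigenfunction.

The results are asymptotic, and the error terms in the proof decay slowly, so they do not certify a particular measurement at a particular frequency. The constants $a$ and $\lambda$ depend on the margin above the threshold. The estimator knows the modes and the positions, the field is exactly bandlimited, and all modes share one damping rate. Finite-frequency bounds and mode-dependent absorption remain open, as does the exact constant for arrays with $V_\star>|\Omega|/m$.

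## A The obstruction

### A.1 Standard facts

If $G_0$ is the Gram matrix without damping, then $e^{-2\eta P}G_0\preceq G\preceq G_0$. We therefore set $\eta=0$ in all proofs. Four known facts are used.

**(F1) Pointwise bounds.** On a bounded convex domain and for $t\le1$, the Neumann semigroup satisfies $\|e^{t\Delta}\|_{L^2\to L^\infty}\le Ct^{-3/4}$ (Davies, 1989) and $\|\nabla e^{t\Delta}f\|_\infty\le Ct^{-1/2}\|f\|_\infty$ (Wang & Yan, 2013). Taking $t=\Lambda^{-2}$ and dualizing gives
$$\sum_{|\omega_k|\le2\Lambda}\big(\varphi_k(x)^2+\Lambda^{-2}|\nabla\varphi_k(x)|^2\big)\le C\Lambda^3\qquad(x\in\Omega).$$

**(F2) Curved surfaces.** Let $dS$ be a smooth positive measure on an ellipsoid in $\mathbb R^3$. Then $\|\widehat{f\,dS}\|_{L^4(\mathbb R^3)}\le C\|f\|_{L^2(dS)}$ by the Stein–Tomas theorem, and $|\widehat{f\,dS}(x)|\le C\|f\|_{C^{10}}/|x|$ by stationary phase (Stein, 1993, Chapters VIII and IX).

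**(F3) Matrix Chernoff.** Let $Y$ be a sum of positive semidefinite $K\times K$ matrices of norm at most $r$, either independent or sampled uniformly without replacement from a finite family. For $0<\varepsilon<1$,
$$(1-\varepsilon)\lambda_{\min}(\mathbb EY)\,I\preceq Y\preceq(1+\varepsilon)\lambda_{\max}(\mathbb EY)\,I$$
except with probability $2K\exp(-\varepsilon^2\lambda_{\min}(\mathbb EY)/(3r))$ (Tropp, 2011a; 2012).

**(F4) One-sided matrix Freedman.** Let $W_j\succeq0$ be bounded $K\times K$ matrices revealed in sequence, and let $\mathbb E_j$ denote expectation given the history before $W_j$. For $\gamma,z>0$, with probability at least $1-Ke^{-z}$ and simultaneously for all $k$,
$$\sum_{j<k}(\mathbb E_jW_j-W_j)\preceq\frac\gamma2\sum_{j<k}\mathbb E_jW_j^2+\frac z\gamma I .$$
This is the trace-exponential supermartingale of Tropp (2011b), applied with $\log\mathbb E_je^{-\gamma W_j}\preceq-\gamma\mathbb E_jW_j+\frac{\gamma^2}2\mathbb E_jW_j^2$.

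For an even, rapidly decreasing $A\ge0$, write
$$\mathcal K_A(t,x,y)=2\sum_{k\ge0}A(\omega_k/\Lambda)\cos(\omega_kt)\varphi_k(x)\varphi_k(y).$$
This is the kernel of $2A(\sqrt{-\Delta}/\Lambda)\cos(t\sqrt{-\Delta})$. Within one period, $\mathcal K_A(t-t',x,y)$ dominates, as a positive definite kernel, the covariance of the field (1) with uncorrelated centered coefficients of variances at most $A(\omega_k/\Lambda)$.

### A.2 Proof of Theorem 1

Fix $0<\varepsilon<b<1$ and $R\ge1/\varepsilon$. Let $A$ be continuous and even, with $0\le A\le1$, equal to one on $b\le|r|\le1$ and supported in $b-\varepsilon\le|r|\le1+\varepsilon$. Put
$$S=\{\nu:(1-v)(b-\varepsilon)\le|\nu|\le(1+v)(1+\varepsilon)\}.$$
In $L^2(0,R)$, let $\Pi$ project onto the exponentials $e^{2\pi ijs/R}$ with $\operatorname{dist}(2\pi j/R,S)\le\varepsilon$. Counting them, and summing the remaining Fourier coefficients of $e^{i\nu s}$, gives
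$$\operatorname{rank}\Pi\le\frac R\pi\big(1+v-(1-v)b+C\varepsilon\big),\qquad\|(I-\Pi)e^{i\nu s}\|^2\le C/\varepsilon\quad(\nu\in S).\tag{2}$$
For a microphone path $z(t)$ and $t_0\in[1,T-1]$, consider the operator on $L^2(0,R)$ with kernel
$$k(s,s')=\Lambda^{-3}\mathcal K_A\big((s-s')/\Lambda,\ z(t_0+s/\Lambda),\ z(t_0+s'/\Lambda)\big).$$
We claim that, with $C$ independent of $R$,
$$\limsup_{\Lambda\to\infty}\ \sup_{t_0}\ \operatorname{tr}\big((I-\Pi)k\big)\le C/\varepsilon .\tag{3}$$
It suffices to prove the bound along a subsequence of any given sequence of $\Lambda$, paths and times $t_0$.

*Blow-up.* The convex sets $\Omega_\Lambda=\Lambda(\Omega-z(t_0))$ contain $\Omega-z(t_0)$. By Blaschke selection, a subsequence converges locally to a nonempty open convex set $\Omega_\infty$. The indicators converge almost everywhere, and each compact subset of $\Omega_\infty$ eventually lies in $\Omega_\Lambda$.

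The acceleration is $o(\Lambda)$, so along a further subsequence the rescaled paths converge locally uniformly on $\mathbb R$ to $s\mapsto ws$, with $|w|\le v$. The closed convex set $\overline\Omega_\infty$ contains $\mathbb Rw$. Hence $\Omega_\infty$ is invariant under translations along $w$.

*Convergence of kernels.* Regard the Neumann resolvents $(1-\Delta_{\Omega_\Lambda})^{-1}$ as operators on $L^2(\mathbb R^3)$, by restriction and extension by zero. Let $h_\Lambda$ be the image of a fixed $f$. Any weak limit of $(h_\Lambda,\mathbf 1_{\Omega_\Lambda}\nabla h_\Lambda)$ has the form $(h,\mathbf 1_{\Omega_\infty}\nabla h)$. It solves the weak Neumann equation on $\Omega_\infty$ against $C_c^\infty(\mathbb R^3)$, whose restrictions are dense in $H^1(\Omega_\infty)$. The identity $\|h_\Lambda\|_{H^1}^2=\langle f,h_\Lambda\rangle\to\langle f,h\rangle=\|h\|_{H^1}^2$ makes the convergence strong.

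Continuous functions of the resolvents then converge strongly, and in particular so do the operators $2A(\sqrt{-\Delta})\cos(s\sqrt{-\Delta})$. By (F1) their kernels are uniformly bounded and uniformly Lipschitz in all variables. Extend them by nearest-point projection and apply Arzelà–Ascoli. Along a subsequence they converge locally uniformly to a continuous kernel $\mathcal K_\infty$ of the limit operator. Thus $k(s,s')\to\mathcal K_\infty(s-s',ws,ws')$ uniformly on $[0,R]^2$.

*Spectrum of the limit.* On $\Omega_\infty$, translations along $w$ preserve the Neumann form. So $\sqrt{-\Delta}$ and $-iw\cdot\nabla$ commute. Since $\|w\cdot\nabla f\|\le v\|\sqrt{-\Delta}f\|$, their joint spectrum lies in $\{(\omega,\xi):|\xi|\le v\omega\}$. For a bounded compactly supported probability density $f$ on $\Omega_\infty$, the joint spectral theorem therefore gives
$$\iint\mathcal K_\infty(s-s',x+ws,y+ws')f(x)f(y)\,dx\,dy=\int_Se^{i\nu(s-s')}\,d\mu_f(\nu)$$
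with $\mu_f\ge0$. Its mass is at most $\sup|\mathcal K_\infty|\le C$. Let $f$ concentrate at the origin. Since $S$ is compact, $\mathcal K_\infty(s-s',ws,ws')$ has a representation of the same form, and (2) gives (3).

*Counting.* Compress $G$ to the coordinates with $b\Lambda\le|\omega_k|\le\Lambda$. There are $(1-b^3+o(1))K$ of them. Cover all but $o(T)$ of $[1,T-1]$ by disjoint windows of length $R/\Lambda$, each inside one period. Splitting each rescaled window by $\Pi$ and $I-\Pi$ writes the compression as $G_1+G_2$, with both terms positive semidefinite. The uncovered time is assigned to $G_2$.

Since $m\Lambda T=(3\pi\tau+o(1))K$, the bounds (2), (3) and (F1) give
$$\operatorname{rank}G_1\le\big(3\tau(1+v-(1-v)b)+C\varepsilon+o(1)\big)K,\qquad\operatorname{tr}G_2\le\Big(\frac C{\varepsilon R}+o(1)\Big)K .$$
At most $\operatorname{rank}G_1+\operatorname{tr}G_2/\lambda$ eigenvalues of the compression are at least $\lambda$. By the min–max principle,
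$$\liminf\frac{n_G(\lambda)}K\ge1-b^3-3\tau(1+v-(1-v)b)-C\varepsilon-\frac C{\varepsilon R\lambda}.$$
Let $R\to\infty$, then $\varepsilon\to0$, and take the supremum over $b$. □

## B Two tools for attainment

### B.1 A lower bound without a logarithm

**Lemma 1.** *Fix $0<\theta<1$ and $\delta>0$. Let $X_1,\dots,X_N$, with $N\le K^2$, be independent positive semidefinite $K\times K$ matrices with $\|X_i\|\le\theta$ and $\operatorname{tr}X_i\le n$, where $n\ge1$. Suppose $\Sigma:=\sum_i\mathbb EX_i\succeq I$ and*
$$\sum_i\mathbb E[X_iQX_i]\preceq K^{-\delta}\Sigma\qquad\text{whenever }0\preceq Q\preceq I,\ \operatorname{tr}Q\le n.\tag{4}$$
*Then $\lambda_{\min}(\sum_iX_i)\ge(1-\sqrt\theta)^2-o(1)$ with probability $1-o(1)$ as $K\to\infty$.*

*Proof.* Conjugation by the contraction $\Sigma^{-1/2}$ preserves the hypotheses, so assume $\Sigma=I$. For a unit vector $f$, taking $Q=ff^*$ gives $\sum_i\mathbb E\langle f,X_if\rangle^2\le K^{-\delta}$. Hence $\|\mathbb EX_i\|\le K^{-\delta/2}$ and $N\ge K^{\delta/2}$.

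*Random order.* Fix a small $\varepsilon>0$ and put $J=\lfloor(1-\varepsilon)N\rfloor$. Reveal the summands, with their indices, in uniformly random order as $Y_0,Y_1,\dots$. Then $\mathbb E_jY_j$ is the average of $\mathbb EX_i$ over the unused indices. By (F3) and a union bound, with probability $1-o(1)$,
$$\frac{1-\varepsilon}NI\preceq\mathbb E_jY_j\preceq\frac2NI\qquad(j<J).\tag{5}$$
For every $Q$ as in (4) we also always have $\mathbb E_j[Y_jQY_j]\preceq K^{-\delta}(\varepsilon N)^{-1}I$.

*The barrier.* Set
$$\mu=\frac1{\sqrt\theta(1-\sqrt\theta)},\qquad\kappa=\frac1{1+\theta\mu+\varepsilon},\qquad s=(1-3\varepsilon)\kappa,\qquad M=\log^2K .$$
Starting from $R_0=\mu I$, define
$$S_j=R_j+\frac sNR_j^2\Big(I-\frac{R_j}M\Big),\qquad R_{j+1}=S_j-\kappa S_jZ_jS_j .$$
Here a matrix $X$ *passes* at step $j$ if $\|S_j^{1/2}XS_j^{1/2}\|\le\theta\mu+\varepsilon$. We put $Z_j=Y_j$ if $Y_j$ passes, and $Z_j=0$ otherwise.

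For $0\le y\le\theta\mu+\varepsilon$ we have $1-\kappa y\ge(1+y)^{-1}$, so $R_{j+1}\succeq(S_j^{-1}+Z_j)^{-1}$. For large $K$ we have $\mu\le M\le N$, and induction gives $0\prec R_j\preceq S_j\preceq MI$. Scalar calculus gives
$$S_j^{-1}\preceq R_j^{-1}-\frac sN\Big(I-\frac{R_j}M\Big)+\frac M{N^2}I .$$
Summing these inequalities and using $R_J^{-1}\succ0$ yields
$$\sum_iX_i\succeq\Big(\frac{sJ}N-\frac1\mu-\frac MN\Big)I-\frac s{MN}\sum_{j<J}S_j .\tag{6}$$
It remains to show that the last term is $o(1)$.

Let $\zeta$ be the first $j<J$ at which $\frac{1-2\varepsilon}NI\preceq\mathbb E_jZ_j\preceq\frac2NI$ fails, and let $\zeta=J$ if there is none. Put $W_j=\mathbf 1_{j<\zeta}S_jZ_jS_j$. Since $S_j$ is a function of $R_j$, we have $S_j-R_j\preceq sS_j^2/N$. Therefore, for $k\le\zeta$,
$$R_k+\frac{\varepsilon\kappa}N\sum_{j<k}S_j^2\preceq\mu I+\kappa\sum_{j<k}(\mathbb E_jW_j-W_j).\tag{7}$$

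*The process does not stop early.* Fix a deterministic $X$ with $0\preceq X\preceq\theta I$ and $\operatorname{tr}X\le n$. The matrix $Q=S_jXS_j/M^2$ is allowed in (4), so
$$\big\|\mathbb E_j(X^{1/2}W_jX^{1/2})^2\big\|\le M^4K^{-\delta}/(\varepsilon N).$$
Apply (F4) to $X^{1/2}W_jX^{1/2}$ with $\gamma=K^{\delta/2}$ and $z=\log^2K$. By (7), outside an event of probability $Ke^{-\log^2K}$, we have $X^{1/2}R_kX^{1/2}\preceq(\theta\mu+o(1))I$ for all $k\le\zeta$. Since $\|S_k-R_k\|\le M^2/N$, the matrix $X$ then passes at all these steps.

Integrate this statement over the law of each $X_i$ and use Markov's inequality. With probability $1-o(1)$, each of these $N$ laws gives mass at most $\varepsilon/N$ to the random set of matrices that fail at some step $k\le\zeta$. On that event $\mathbb E_k(Y_k-Z_k)\preceq(\varepsilon/N)I$ for $k\le\zeta$. Together with (5), this forces $\zeta=J$.

*The last term of (6) is small.* We have $W_j^2\preceq M\kappa^{-1}W_j$, so $\mathbb E_jW_j^2\preceq2M(\kappa N)^{-1}S_j^2$. Apply (F4) to $W_j$ with $\gamma=\varepsilon\kappa/(2M)$ and $z=2\log K$. In (7), the variance term is at most half the sum on the left. Thus, with probability $1-o(1)$,
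$$\frac1N\sum_{j<J}S_j^2\preceq C_\varepsilon M\log K\cdot I .$$
By Cauchy–Schwarz, $\|N^{-1}\sum_{j<J}S_j\|\le\sqrt{C_\varepsilon M\log K}=o(M)$. As $\varepsilon\to0$, the bound (6) therefore tends to $(1+\theta\mu)^{-1}-\mu^{-1}=(1-\sqrt\theta)^2$. □

### B.2 The Doppler filter

For $r>0$ let $I_r=[(1-v)r,(1+v)r]$. For even functions $g$ and $A$ define
$$\bar g(r)=\frac12\int_{-1}^1g\big(r(1+vs)\big)\,ds,\qquad H_A(\nu)=\frac1{2v}\int_{|\nu|/(1+v)}^{|\nu|/(1-v)}rA(r)\,dr .$$
Thus $\bar g(r)$ is the mean of $g$ over $I_r$.

**Lemma 2.** *Let $0<v_1<v$ and $0<\tau_1<\tau_2$. There are an even continuous $\phi:[-1,1]\to(0,1]$ and an even Lipschitz $g:\mathbb R\to(0,1]$, bounded away from zero, such that*
$$3\int_0^1(1-\phi)r^2\,dr=\Gamma_{v_1}(\tau_1),\qquad g\,H_{\alpha^2}\le\tau_2,\quad\text{where }\alpha=(\phi/\bar g)^{1/2}\,\mathbf 1_{[-1,1]} .$$

*Proof. A transport plan.* Put $b=\min\{1,\sqrt{(1-v_1)\tau_1}\}$. Define $s$ on $[0,1]$ by $s(0)=0$ and
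$$s'(r)=1-v_1+\gamma\,(r^2-b^2)_+/\tau_1,$$
where $\gamma$ is the largest number in $[0,1]$ with $s(1)\le1+v_1$. By convexity, $(1-v_1)r\le s(r)\le(1+v_1)r$.

Set $\phi=\min\{1,\tau_1s'/r^2\}$. It equals one on $[0,b]$ and $\tau_1s'/r^2$ on $(b,1]$. If $\gamma=1$, then $\phi\equiv1$, and $s(1)\le1+v_1$ gives $\Gamma_{v_1}(\tau_1)=0$. If $\gamma<1$, then $s(1)=1+v_1$ and
$$3\int_0^1(1-\phi)r^2dr=1-b^3-3\tau_1\big(1+v_1-(1-v_1)b\big)=\Gamma_{v_1}(\tau_1).$$

Let $d\mathfrak m=\phi r^2dr$ on $[0,1]$. Its image under $s$ has density at most $\tau_1$. Let $\pi_r$ be the uniform law on $[s(r),\frac{1+v}{1+v_1}s(r)]$, a subinterval of $I_r$ of comparable length. The mixture $\int\pi_r\,d\mathfrak m(r)$ is an average of dilations of that image by factors at least one, so it also has density at most $\tau_1$.

*Scaling.* For a large $M$, minimize
$$\mathcal F(y)=\int\log\overline{e^{-y}}(r)\,d\mathfrak m(r)+\tau_2\int_0^2y$$
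over measurable $y:[0,2]\to[0,M]$. The functional is convex and continuous on a closed bounded convex subset of $L^2$, so a minimizer exists. Put $g=e^{-y}$ and $H=H_{\alpha^2}$. The first variation is $\int(\tau_2-gH)\,\delta y$. Hence, almost everywhere,
$$gH\ge\tau_2\ \text{ on }\{y>0\},\qquad gH\le\tau_2\ \text{ on }\{y<M\}.\tag{8}$$

We bound $\bar g$ from below, with constants independent of $M$. Jensen's inequality gives $\log\bar g(r)\ge-C-\int y\,d\pi_r$. Therefore
$$0=\mathcal F(0)\ge\mathcal F(y)\ge-C+(\tau_2-\tau_1)\int y .$$
So $\int y\le C$, and Jensen's inequality again gives $\bar g(r)\ge e^{-C/r}$. For small $r$, Fubini's theorem gives $\int_{I_r}gH\le\mathfrak m([0,\frac{1+v}{1-v}r])\le Cr^3$. By (8), $|I_r\cap\{y>0\}|\le Cr^3$, so $\bar g(r)\ge1/2$ for all small $r$.

Thus $\bar g$ is bounded below on $(0,1]$, and $H\le C_1$, uniformly in $M$. If $e^{-M}C_1<\tau_2$, then (8) excludes $y=M$. It follows that $g=\min\{1,\tau_2/H\}$ almost everywhere. Take this formula as the definition of $g$ on $\mathbb R$. It is Lipschitz and bounded away from zero because $H$ is Lipschitz and bounded. □

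## C Proof of Theorem 2

### C.1 Parameters

The thresholds and bounds in the theorem are continuous in $v$. It therefore suffices to construct paths of speed at most $v+o(1)$.

For parts 1 and 2, choose $v_1<v$ and $\tau_1<\tau_2<\tau$ close to $v$ and $\tau$, and apply Lemma 2. In part 1 choose them so that $\Gamma_{v_1}(\tau_1)=0$, which gives $\phi\equiv1$. If $\tau>(1+v)^{-2}$, use instead $g\equiv1$, $\phi\equiv1$ and $\tau_2=(1+v)^{-2}$, since direct integration gives $\sup H_{\mathbf 1_{[-1,1]}}=(1+v)^{-2}$. Write $\Phi=\operatorname{diag}\phi(\omega_k/\Lambda)$.

Fix a small $\varepsilon>0$. Constants in $O(\varepsilon)$ are independent of $\varepsilon$ and of all later choices. Other constants may depend on everything fixed before $\Lambda$. Choose the following.

- A density $\rho$ admissible for $V_\star$, with $V:=\int\rho\le(1+\varepsilon)V_\star$.
- Smooth functions $0\le\psi,\chi_0\le1$, compactly supported in $(0,1)$ and $(0,P)$, with $\int\psi^2\ge1-\varepsilon$ and $\int\chi_0^2\ge(1-\varepsilon)P$.

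To separate the frequencies $\pm\omega_k$ within one period, put $\beta_0=1$ and
$$\beta_k^{-2}=1-\Big|\int\chi_0^2e^{2i\omega_ks}ds\Big|\Big/\int\chi_0^2\qquad(k\ne0).$$
The $\beta_k$ are finite, independent of $\Lambda$, and tend to one. Let $\alpha_k=\beta_k\,\alpha(\omega_k/\Lambda)$ and $\boldsymbol\alpha=\operatorname{diag}\alpha_k$. From now on $u$ denotes the wave $u_{\boldsymbol\alpha c}$, and quadratic forms are forms in $c$.

There is an even Schwartz function $A\ge0$, with Fourier transform supported in some $[-C_A,C_A]$, $C_A\ge1$, such that for large $\Lambda$
$$A(\omega_k/\Lambda)\ge\alpha_k^2\quad(|\omega_k|\le\Lambda),\qquad gH_A\le\tau_2+\varepsilon .\tag{9}$$
To construct it, take an even $h\in C_c^\infty$ with $h>\alpha$ on $[-1,1]$, with $h(0)>\alpha(0)\sup\beta_k$, and with $\int_0^\infty r(h^2-\alpha^2)\,dr<v\varepsilon$. Approximate $h$ in Schwartz space by a real even bandlimited function, and square it.

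Finally put $\ell=\Lambda^{-1/100}$ and $\psi_\ell(s)=\psi(s/\ell)$. Let $B$ and $\bar B$ be the Fourier multipliers in time with symbols $\sqrt{g(\nu/\Lambda)}$ and $\sqrt{\bar g(\nu/\Lambda)}$. Both are contractions. Their symbols have Lipschitz constant $O(1/\Lambda)$, so on the Fourier side one obtains, uniformly in $\nu$,
$$\|[B,\psi_\ell]\|\le\frac C{\ell\Lambda},\qquad\big\|B(\psi_\ell e^{i\nu s})-\sqrt{g(\nu/\Lambda)}\,\psi_\ell e^{i\nu s}\big\|\le\frac C{\ell\Lambda}\|\psi_\ell\| .\tag{10}$$
The same bounds hold for $\bar B$ and $\chi_0$, with $1$ in place of $\ell$.

### C.2 One straight segment

For $f=(f_+,f_-)\in L^2(\mathbb R^3)^2$, define the free wave
$$U_f(t,x)=(2\pi)^{-3/2}\sum_\pm\int\sqrt{A(|\xi|/\Lambda)}\,f_\pm(\xi)\,e^{i(x\cdot\xi\pm t|\xi|)}\,d\xi .$$

**Lemma 3 (Free model).** *Let $J$ be a time interval of length $b\ge C_A/\Lambda$ inside one period. There is a linear contraction $\mathcal W:\mathbb C^K\to L^2(\mathbb R^3)^2$ such that $u=U_{\mathcal Wc}$ on $J\times\{x\in\Omega:\operatorname{dist}(x,\partial\Omega)>2b\}$.*

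*Proof.* The even function $\omega\mapsto A(\omega/\Lambda)\cos(\omega t)$ has Fourier support in $|s|\le|t|+C_A/\Lambda$. By finite propagation speed, $\mathcal K_A(t-t',x,y)$ agrees on the stated set with the corresponding kernel on $\mathbb R^3$. The latter is the Gram kernel of the vectors representing $f\mapsto U_f(t,x)$. By (9), it dominates the Gram kernel of the vectors representing $c\mapsto u(t,x)$. The map sending the first vectors to the second therefore extends to a linear contraction. Its adjoint is $\mathcal W$. □

Fix a velocity $w$ with $|w|\in\{0,v\}$, and let $M_xf=U_f(\cdot,x+w\,\cdot)\in L^2(\mathbb R)$.

**Lemma 4 (Dispersion).** *We have*
$$\|M_x\|\le C\Lambda,\qquad\|M_xM_y^*\|\le\frac{C\Lambda}{|x-y|},\qquad\int_{\mathbb R^3}\|M_xf\|^4dx\le C\Lambda\|f\|^4 .$$
*If $|w|=v$, then $M_xM_x^*$ is the Fourier multiplier $\pi^{-1}\Lambda^2H_A(\nu/\Lambda)$.*

*Proof.* Parametrize both halves of the light cone by $(\pm|\xi|,\xi)=\nu(|\zeta|,\zeta)$, where $\nu\in\mathbb R$ and $\zeta=e/(1+w\cdot e)$ with $e\in S^2$. The points $\zeta$ form an ellipsoid, and $d\xi=\nu^2d\nu\,dS$ with $dS=|\zeta|^3de$. Then
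$$M_xf(t)=(2\pi)^{-3/2}\int e^{i\nu t}\nu^2\int\sqrt{A(\nu|\zeta|/\Lambda)}\,f(\nu,\zeta)\,e^{i\nu\zeta\cdot x}\,dS\,d\nu .$$
So $M_xM_y^*$ is the multiplier
$$(2\pi)^{-2}\nu^2\int A(\nu|\zeta|/\Lambda)\,e^{i\nu\zeta\cdot(x-y)}\,dS .$$
It is $O(\Lambda^2)$, and it is $O(\Lambda/|x-y|)$ by (F2) and the decay of $A$. For $x=y$ and $|w|=v$, substitute $r=|\nu||\zeta|/\Lambda$. This turns $\nu^2dS$ into $2\pi\Lambda^2v^{-1}r\,dr$ and gives the stated multiplier.

Plancherel's theorem in $t$, Minkowski's inequality and the Stein–Tomas bound at scale $|\nu|$ give
$$\Big(\int\|M_xf\|^4dx\Big)^{1/2}\le C\iint|\nu|^{1/2}A(\nu|\zeta|/\Lambda)\,|f|^2\,\nu^2dS\,d\nu\le C\Lambda^{1/2}\|f\|^2 .\qquad\square$$

**Lemma 5 (Variance of a random segment).** *Let $J$ be an interval of length at most one, and let $E$ be a contraction from $L^2(J)$ to a Hilbert space. For a contraction $\mathcal W:\mathbb C^K\to L^2(\mathbb R^3)^2$, put $S_x=\Lambda^{-1}E\,\mathbf 1_JM_x\mathcal W$ and $X_x=S_x^*S_x$. If $0\preceq Q\preceq I$ and $\operatorname{tr}Q\le\Lambda$, then*
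$$\int_\Omega X_xQX_x\,dx\preceq C\Lambda^{-2-1/10}I .$$

*Proof.* We use a large-values argument of Halász–Montgomery type. Put $\tilde Q=\mathcal WQ\mathcal W^*$, whose Hilbert–Schmidt norm is at most $\Lambda^{1/2}$. For $\gamma>0$ let
$$\mathcal E=\{x\in\Omega:\Lambda^{-2}\|M_x\tilde QM_x^*\|>\gamma\}.$$
For $x\in\mathcal E$, choose measurably a unit vector $h_x$ such that $f_x=\Lambda^{-1}M_x^*h_x$ satisfies $\langle f_x,\tilde Qf_x\rangle>\gamma$. Lemma 4 gives $|\langle f_x,f_y\rangle|\le C/(\Lambda|x-y|)$. Since $\int_{\mathcal E}|x-y|^{-2}dy\le C|\mathcal E|^{1/3}$,
$$\gamma|\mathcal E|\le\operatorname{tr}\Big(\tilde Q\int_{\mathcal E}f_xf_x^*\,dx\Big)\le\Lambda^{1/2}\Big(\iint_{\mathcal E^2}|\langle f_x,f_y\rangle|^2\Big)^{1/2}\le C\Lambda^{-1/2}|\mathcal E|^{2/3}.$$
Hence $|\mathcal E|\le C\gamma^{-3}\Lambda^{-3/2}$.

Let $\|c\|=1$. Plancherel's theorem in $x$ gives $\int\|S_xc\|^2dx\le C\Lambda^{-2}$, and Lemma 4 gives $\int\|S_xc\|^4dx\le C\Lambda^{-3}$. Split the integral at $\mathcal E$ and use Cauchy–Schwarz on $\mathcal E$:
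$$\int_\Omega\langle c,X_xQX_xc\rangle\,dx\le\int_\Omega\|S_xQS_x^*\|\,\|S_xc\|^2dx\le C\Lambda^{-2}\big(\gamma+\gamma^{-3/2}\Lambda^{-1/4}\big).$$
Take $\gamma=\Lambda^{-1/10}$. □

### C.3 The random trajectory

Let $d(y)=\operatorname{dist}(y,\partial D)$. When the array is at $y$, every microphone is at least $d(y)$ from the wall. Let $\Xi=\bigcup_i(\partial D+p_i)$. Coverage implies $\partial\Omega\subset\Xi$.

Partition $D$ into the Voronoi cells of a maximal $\ell^2$-separated set. By convexity, they have diameter at most $2\ell^2$ and volume at least $\ell^6/C$. For a small constant $\delta$, chosen below, let $D'$ be the union of the cells containing a point $y$ with $\operatorname{dist}(y+p_i,\Xi)<5\delta$ for some $i$. On $D'$ define a dwell time, a sampling density and a weight:
$$b(y)=\min\Big\{\ell,\max\Big\{\frac{d(y)}4,\frac1\Lambda\Big\}\Big\},\qquad q(y)=\begin{cases}1,&d(y)\ge4\ell,\\ \sqrt\ell/b(y),&d(y)<4\ell,\end{cases}$$
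$$W(y)=\frac{Z\ell}{\varepsilon Vq(y)b(y)},\qquad Z=\int_{D'}q .$$
Call $y$ *shallow* if $d(y)<4\ell$. The $r$-neighborhood of $\partial D$ has volume $O(r)$ for $r\le1$, so $Z\le C\delta+C\sqrt\ell\log\Lambda$. For large $\Lambda$ we therefore have $W\le C\delta/\varepsilon$, with $C$ independent of $\delta$. At shallow points $W=O(\sqrt\ell)$.

Cut time into epochs of $L$ periods, drawn independently. The first $L_0$ periods of an epoch are for transfer, and the rest are its working part. Take times $t_j$ spaced by $(1+\varepsilon)\ell$, with a uniformly random common shift. Keep the slots $[t_j,t_j+\ell]$ whose $\ell$-neighborhoods lie in the working part. An epoch is of one of two types.

- **Cruise, with probability $1-\varepsilon$.** Draw a center with density proportional to $\rho\,\mathbf 1_{\{d>2\delta\}}$. Let $z(t)$ run at speed $v$ around a circle of radius $\delta/2$ about that center, rotated by an independent Haar rotation. In slot $j$ the array moves in a straight line with velocity $w_j=\dot z(t_j)$ from $y_j=z(t_j)+\zeta_j$. The $\zeta_j$ are independent and uniform in the ball of radius $\ell^2$. The slot is assigned the form
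$$\mathcal Q_j(c)=\sum_i\big\|B\big[\psi_\ell(s)\,u(t_j+s,\,y_j+p_i+w_js)\big]\big\|_{L^2(ds)}^2 .$$
- **Survey, with probability $\varepsilon$.** Draw one cell of $D'$ with probability proportional to its $q$-mass. In slot $j$ the array rests at $y_j$, drawn independently from that cell with density proportional to $q$. The slot is assigned the form
$$\mathcal Q_j(c)=W(y_j)\sum_i\int_{t_j}^{t_j+b(y_j)}|u(t,y_j+p_i)|^2\,dt .$$

A slot that is not contained in one period is assigned the zero form. The types, shifts, circles and cells make up the *skeleton*. Given the skeleton, the forms $\mathcal Q_j$ are independent.

These pieces join into an admissible path. A cruise segment differs from its circle by $O(\ell^2)$ in position and $O(\ell)$ in velocity. Cubic Hermite interpolation of the difference across a gap of length $\varepsilon\ell$ has bounded acceleration, adds $O(\ell)$ to the speed, and stays in $D$. Consecutive survey stops are at most $2\ell^2$ apart, so straight moves across the gaps have bounded acceleration and speed $O(\ell)$.

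Between epochs the array brakes within distance $\delta/2$, crosses the convex set $D$ in a straight line, and accelerates again. This takes bounded time and bounded acceleration, and it fixes $L_0$. Choose $L\ge L_0/\varepsilon$. A final incomplete epoch is left unused.

### C.4 Size of one slot

Consider a cruise slot, and apply Lemma 3. The free kernel vanishes when $|x-y|>|t-t'|+C_A/\Lambda$. Hence, for large $\Lambda$, the blocks $\psi_\ell M_{y+p_i}M_{y+p_{i'}}^*\psi_\ell$ vanish for $i\ne i'$, and the norm of the form is at most $\max_i\|B\psi_\ell M_{y+p_i}\|^2$. By Lemma 4, (9) and (10),
$$\|\mathcal Q_j\|\le(\tau_2+2\varepsilon)\Lambda^2/\pi .\tag{11}$$

In a survey slot, each time integral is at most $C\Lambda^2\|c\|^2$, with $C$ independent of $\delta$. This follows from (F1) if $b(y_j)\le C_A/\Lambda$. Otherwise $d(y_j)\ge4b(y_j)$, and it follows from Lemmas 3 and 4. Now fix $\delta$ so small that $W\le1$ and (11) holds for survey slots too. At a shallow stop, $\|\mathcal Q_j\|=O(\sqrt\ell\,\Lambda^2)$.

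For both types, (F1) gives $\operatorname{tr}\mathcal Q_j\le C\ell\Lambda^3$. Each form is at most the energy recorded during its own slot, so
$$\sum_j\mathcal Q_j\preceq T\,\boldsymbol\alpha G\boldsymbol\alpha .\tag{12}$$

### C.5 The mean

We show that, for large $\Lambda$,
$$\mathbb E\sum_j\mathcal Q_j\succeq(1-O(\varepsilon))\frac TV\,\Phi .\tag{13}$$
Fix a working period, translate it to $[0,P]$, and let $\|c\|=1$. All errors below are uniform in the period and in $c$. Put $F=\chi_0(t)u$. Let $\chi(x)$ be smooth with $0\le\chi\le1$, supported in $\{x\in\Omega:\operatorname{dist}(x,\Xi)>4\delta\}$, and equal to one at points of $\Omega$ at least $5\delta$ from $\Xi$.

*Cruise.* The slot times have intensity $1/((1+\varepsilon)\ell)$ at distance more than $3\ell$ from the ends of the period. Each $w_j$ is uniform on the sphere $|w|=v$. The point $y_j$ is the center plus a vector of length at most $\delta$, and the center is independent of that vector, of $w_j$ and of the shift.

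The covering inequality for $\rho$ therefore applies at almost every $x\in\Omega$ with $\operatorname{dist}(x,\Xi)>3\delta$. There the conditional densities of the points $y_j+p_i$ sum to at least $1/V$. For large $\Lambda$, every segment meeting the support of $\chi_0\chi$ starts at such a time and such a point.

Along a segment, $\chi_0\chi$ equals a constant in $[0,1]$ up to $O(\ell)$. Replacing $u$ by $\chi F$ thus increases $\|B\psi_\ell u\|^2$ by at most $C\ell\|\psi_\ell u\|^2$, and this error integrates to $O(\ell^2)$ over starting times and points. So the expected cruise contribution of the period is at least
$$\frac{1-\varepsilon}{(1+\varepsilon)\ell V}\ \mathbb E_w\int_{\mathbb R^4}\big\|B[\psi_\ell(s)(\chi F)(t+s,x+ws)]\big\|^2dt\,dx-o(1).$$
By Plancherel's theorem in $(t,x)$ and (10), the averaged integral equals
$$\|\psi_\ell\|^2\int|\widehat{\chi F}(\omega,\xi)|^2\,\Big(\mathbb E_w\,g\Big(\frac{\omega+w\cdot\xi}\Lambda\Big)+o(1)\Big)\,d\omega\,d\xi ,$$
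where the Fourier transform is unitary.

In three dimensions $w\cdot\xi$ is uniform on $[-v|\xi|,v|\xi|]$. The average of $g$ therefore differs from $\bar g(\omega/\Lambda)$ by at most
$$C\big||\xi|-|\omega|\big|/\Lambda\le C\big||\xi|^2-\omega^2\big|^{1/2}/\Lambda .$$
Since $u$ solves the wave equation, $\|(\partial_t^2-\Delta)(\chi F)\|_{L^2}=O(\Lambda)$. By Hölder's inequality this difference contributes $O(\Lambda^{-1/2})$ to the last integral. The cruise contribution is thus at least $(1-O(\varepsilon))V^{-1}\|\chi\bar BF\|^2-o(1)$, with the norm taken in $L^2(\mathbb R\times\Omega)$.

*Survey.* Each stop has marginal density $q/Z$ on $D'$, independently of the shift. By the definition of $W$, the expected survey contribution is at least
$$\frac1{(1+\varepsilon)V}\sum_i\int_{D'+p_i}\int|F|^2\,dt\,dx .$$
By coverage, almost every $x\in\Omega$ with $\chi(x)<1$ lies in some $D'+p_i$. Also $\bar B$ is a contraction acting in time alone. So this contribution is at least $(1+\varepsilon)^{-1}V^{-1}\|(1-\chi^2)^{1/2}\bar BF\|^2$.

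*Sum.* The two contributions total at least $(1-O(\varepsilon))V^{-1}\|\bar BF\|^2-o(1)$. Expand $F$ in the $\varphi_k$ and apply (10) to $\bar B$ and $\chi_0$. For $k\ne0$, the Gram matrix of the pair $\chi_0e^{\pm i\omega_kt}$ has least eigenvalue $\beta_k^{-2}\|\chi_0\|^2$. Since $\bar g(\omega_k/\Lambda)\alpha_k^2=\beta_k^2\phi(\omega_k/\Lambda)$,
$$\|\bar BF\|^2\ge\|\chi_0\|^2\langle c,\Phi c\rangle-o(1).$$
The function $\phi$ is bounded away from zero, so summing over the working periods proves (13).

### C.6 Conclusion

*Fixing the skeleton.* Given the skeleton, $y_j$ has density at most $C\ell^{-6}$ in a cruise. In a survey its density is at most $C\ell^{-6}q$, and $qW\le C\ell\Lambda$. Also $\|u(t)\|_{L^2(\Omega)}\le C\|c\|$ at all times. The conditional mean of the sum of the $O(1/\ell)$ forms in one epoch therefore has norm at most $C\ell^{-6}\Lambda\le\Lambda^{3/2}$.

These conditional means are independent across epochs. Apply (F3) to them after conjugating by $\Phi^{-1/2}$. By (13), with probability $1-o(1)$ the skeleton satisfies
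$$\sum_j\mathbb E[\mathcal Q_j\mid\text{skeleton}]\succeq\mathcal N\,\Phi,\qquad\mathcal N=(1-O(\varepsilon))\,T/V .$$
Fix such a skeleton and put $X_j=\mathcal Q_j/\mathcal N$. Expectations are now conditional on it.

*The hypotheses of Lemma 1.* By (11), $\|X_j\|\le\theta$ for some $\theta=\tau_2/\tau+O(\varepsilon)<1$. For large $\Lambda$, $\operatorname{tr}X_j\le C\ell\Lambda\le\Lambda$. There are $O(\Lambda^2/\ell)$ slots.

Let $0\preceq Q\preceq I$ with $\operatorname{tr}Q\le\Lambda$. Writing $X_j=\sum_iX_{j,i}$ as a sum over microphones gives $X_jQX_j\preceq m\sum_iX_{j,i}QX_{j,i}$. For cruise slots and for stops that are not shallow, use Lemma 5 and the density bound $C\ell^{-6}$. At a shallow stop, use $X_jQX_j\preceq\|X_j\|X_j\preceq C\sqrt\ell\,X_j$. Altogether,
$$\sum_j\mathbb E[X_jQX_j]\preceq C\ell^{-7}\Lambda^{-1/10}I+C\sqrt\ell\sum_j\mathbb EX_j .\tag{14}$$
The two coefficients are $O(\Lambda^{-3/100})$ and $O(\Lambda^{-1/200})$, and both are $o(K^{-1/1000})$.

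*Parts 1 and 3.* Here $\Phi=I$, so Lemma 1 applies with $n=\Lambda$. Together with (12), it gives, with probability $1-o(1)$,
$$\boldsymbol\alpha G\boldsymbol\alpha\succeq\frac{1-O(\varepsilon)}V\big((1-\sqrt\theta)^2-o(1)\big)I .$$
The $\alpha_k$ are bounded independently of $\Lambda$, which proves part 1. In part 3, $\theta=(1+v)^{-2}\tau^{-1}+O(\varepsilon)$ and $\sum_k\alpha_k^2=\sum_k\beta_k^2=(1+o(1))K$. Inverting and taking the trace proves part 3 for small $\varepsilon$.

*Part 2.* Now $\operatorname{tr}(I-\Phi)=(\Gamma_{v_1}(\tau_1)+o(1))K$ by Weyl's law, and $\Gamma_{v_1}(\tau_1)>0$. Add $N'=\lceil\operatorname{tr}(I-\Phi)/\theta\rceil$ independent auxiliary summands
$$X'=\frac1{N'}(I-\Phi)^{1/2}zz^*(I-\Phi)^{1/2},$$
where $z$ has independent entries uniform on the unit circle. Each has rank one and norm at most $\theta$, and their means sum to $I-\Phi$.

For $0\preceq Q\preceq I$ we have $\mathbb E[zz^*Qzz^*]=(\operatorname{tr}Q)I+Q-\operatorname{diag}Q\preceq(\operatorname{tr}Q+1)I$. So these summands add only $O(\Lambda/K)\,I$ to (14), and Lemma 1 applies to the enlarged family.

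The auxiliary forms vanish on a subspace of codimension at most $N'$. On that subspace, $\sum_jX_j$ is bounded below by $(1-\sqrt\theta)^2-o(1)$. By (12) there is $\lambda>0$, independent of $\Lambda$, such that
$$n_G(\lambda)\le N'=\big(\Gamma_{v_1}(\tau_1)/\theta+o(1)\big)K .$$
This is at most $(\Gamma_v(\tau)+\varepsilon_0)K$ when $v_1$ is close to $v$, when $\tau_1$ and $\tau_2$ are close to $\tau$, and when $\varepsilon$ is small. □
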